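# Tracking Drifting Forecast Mixtures with Sharp Online Regret Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic forecasts can be blended online with logarithmic regret, in the continuous ranked probability score (CRPS), against the best fixed mixture. We strengthen this guarantee to mixtures whose weights move along a path of length $P$, keeping the optimal coefficient of $\ln T$. The cost of such drift was known to scale as $T^{1/3}P^{2/3}$, up to constants or logarithms, and we determine its leading constant in three settings. For two experts, outcomes in $[a,b]$ and any $P=o(T)$, the minimax regret is asymptotic to
$$(b-a)\Big[\tfrac14\ln T+\tfrac34(2k^2TP^2)^{1/3}\Big],\qquad\text{where } k\tanh k=1.$$
An efficient deterministic algorithm attains it. We also find the constant in the limit of many experts, and for every even number of experts when drift is measured in mean square.

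## 1 Introduction & Context

The relative skill of weather models changes with the season and with model upgrades, so the best fixed blend can be a weak benchmark. Suppose two experts take turns, each being perfect for half of the rounds and maximally wrong for the other half. Every fixed mixture then has linear loss, while a mixture that moves once has none.

Our starting point is Theorem 1 of Anonymous (2027). For $N$ experts, it bounds the CRPS regret against fixed mixtures by $\frac{(b-a)(N-1)}2\ln T+C$, and halves the coefficient when the best mixture is interior to the simplex. Its Monte Carlo version carries a guarantee only for a number of samples exponential in $T$.

We obtain the smaller coefficient on every sequence, as the case $P=0$ of a bound against all drifting mixtures. That case alone is essentially known from online regression (Vovk, 2001; Azoury & Warmuth, 2001). Our contribution is the sharp cost of drift. Existing dynamic regret bounds for curved losses (Baby & Wang, 2021; Zhang et al., 2025; Li et al., 2026) determine this cost up to logarithmic factors, and chaining (Rakhlin & Sridharan, 2014) gives rates up to constants. To our knowledge, the leading constant under a path-length budget was unknown even for the one-dimensional square loss.

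Section 2 states the results, Section 3 discusses them, and Section 4 concludes. All proofs are in Appendix A.

## 2 Problem Formulation & Theoretical Results

**Forecasts and observations.** In round $t\in[T]$, each of $N\ge2$ experts announces a CDF $F_{n,t}$ on $[a,b]$. The learner announces a CDF $\hat F_t$, and then $y_t\in[a,b]$ is revealed. The forecasts and observations are arbitrary. Let $\Theta\subset\mathbb R^N$ be the probability simplex, and put $d=N-1$ and $F^{(p)}_t=\sum_np_nF_{n,t}$.

**Loss.** For any $F\in L^2[a,b]$, let
$$\mathrm{CRPS}(F,y)=\int_a^b\big(F(z)-\mathbf 1\{z\ge y\}\big)^2dz .$$
We write weights as $p=\mathbf 1/N+\theta$, with $\theta$ in the $d$-dimensional space $H=\mathbf 1^\perp$. For every $\theta\in H$, including those that give negative weights, define the normalised losses
$$\ell_t(\theta)=\tfrac2{b-a}\mathrm{CRPS}\big(F_t^{(\mathbf 1/N+\theta)},y_t\big),\qquad \hat\ell_t=\tfrac2{b-a}\mathrm{CRPS}(\hat F_t,y_t).$$

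**Regret.** Using the Euclidean norm, we measure the drift of $(p_1,\dots,p_T)\in\Theta^T$ by
$$P_1=\sum_{t\ge2}\|p_t-p_{t-1}\|\qquad\text{or}\qquad P_2=\Big(T\sum_{t\ge2}\|p_t-p_{t-1}\|^2\Big)^{1/2}.$$
We always have $P_1\le P_2$. The path length $P_1$ permits abrupt changes, whereas $P_2$ favours steady motion. For $q\in\{1,2\}$, set
$$\mathrm{Reg}_{q,T}(P)=\sum_t\mathrm{CRPS}(\hat F_t,y_t)-\min_{P_q\le P}\sum_t\mathrm{CRPS}\big(F_t^{(p_t)},y_t\big).$$
At $P=0$ this is the regret studied by Anonymous (2027). Let $\mathsf R_q(T,P)$ be its minimax value over deterministic learners and all sequences.

**Algorithms.** Given a finite nonzero measure $\nu$ over functions $F\in L^2[a,b]$, form
$$z\mapsto\frac12-\frac14\ln\frac{\int e^{-2F(z)^2}d\nu}{\int e^{-2(1-F(z))^2}d\nu}.\tag{1}$$
Truncate this function to $[0,1]$ and project it in $L^2[a,b]$ onto the CDFs. Call the result $\mathrm{Agg}(\nu)$. In each round, a measure on weights is identified with the induced measure on mixtures.

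> **Algorithm 1: aggregation over paths**
>
> **Require:** a prior $\pi$ on paths $\vartheta\in H^T$.
>
> For $t=1,\dots,T$:
> 1. Let $\nu_t$ be the marginal of $\vartheta_t$ under $\exp\big(-\sum_{s<t}\ell_s(\vartheta_s)\big)\,d\pi$.
> 2. Output $\hat F_t=\mathrm{Agg}(\nu_t)$ and receive $y_t$.

For two experts we use a different construction. Parametrise the weights by $p=(\frac{1+u}2,\frac{1-u}2)$ and regard $\ell_t$ as a function of $u\in\mathbb R$. Let $k=1.19967\ldots$ be the positive root of $k\tanh k=1$. For $\lambda>0$, define
$$\mathcal CS(u)=\inf_v\{S(v)+\lambda|u-v|\}.$$

> **Algorithm 2: tangent weights for two experts**
>
> **Require:** $\lambda>0$. Set $\alpha=k/\lambda$ and $S_0(u)=\lambda\,\mathrm{dist}(u,[-1,1])$.
>
> For $t=1,2,\dots$:
> 1. For each $u\in\mathbb R$ and each sign, let $\nu_t$ put mass $\frac12\exp\big(-S_{t-1}(u)\mp\alpha S'_{t-1}(u)\big)du$ on the point $u\pm\alpha$.
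> 2. Output $\hat F_t=\mathrm{Agg}(\nu_t)$ and receive $y_t$.
> 3. Set $S_t=\mathcal C(S_{t-1}+\ell_t)$.

Our bounds are expressed through
$$D=\big(N(N-1)TP^2\big)^{1/3},\qquad\kappa_0=\tfrac34\,4^{-1/3}\approx0.4725,\qquad\kappa_*=\tfrac34k^{2/3}\approx0.8468 .$$

**Theorem 1 (Regret bounds).** *For all $T\ge1$ and $P\ge0$,*
$$\frac{\mathsf R_2(T,P)}{b-a}\le\frac d4\ln\Big(1+\frac Td\Big)+\frac d2+\kappa_0D,\tag{2}$$
$$\frac{\mathsf R_1(T,P)}{b-a}\le\frac d4\ln\Big(1+\frac Td\Big)+\frac d2+\big(\kappa_0+8d^{-1/3}\big)D.\tag{3}$$
*Algorithm 1 achieves both bounds with explicit priors. If $N=2$, Algorithm 2 achieves*
$$\frac{\mathsf R_1(T,P)}{b-a}\le\frac14\ln T+1+\kappa_*D.\tag{4}$$

**Theorem 2 (Minimax optimality).** *Fix $N$, let $N'=2\lfloor N/2\rfloor$, and let $T\to\infty$ with $0\le P=o(T)$. Then*
$$\frac{\mathsf R_1(T,P)}{b-a}\ge\frac{\mathsf R_2(T,P)}{b-a}\ge(1-o(1))\Big[\frac d4\ln T+\Big(\frac{N'}N\Big)^{1/3}\kappa_0D\Big].\tag{5}$$
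*If $N=2$, then*
$$\frac{\mathsf R_1(T,P)}{b-a}\ge(1-o(1))\Big[\frac14\ln T+\kappa_*D\Big].\tag{6}$$

**Corollary 3 (No tuning).** *For each $N$, a single learner that knows none of $T$, $P$ and $q$ meets the bounds of Theorem 1 up to a factor $1+o(1)$ as $T\to\infty$, uniformly in $P$. At every $T$, its regret against fixed mixtures is at most $(b-a)\big[\frac d4\ln(1+T/d)+\frac N2\big]$.*

## 3 Discussion of Results

Together, the theorems give the following coefficients of $(b-a)D$ in the minimax regret.

| Drift measure | Experts | Coefficient |
|---|---|---|
| Path length | $N=2$ | exactly $\kappa_*$ |
| Path length | large $N$ | $\kappa_0+O(N^{-1/3})$ |
| Mean square | every even $N$ | exactly $\kappa_0$ |
| Mean square | odd $N$ | between $(1-1/N)^{1/3}\kappa_0$ and $\kappa_0$ |

**The cost of abrupt change.** With two experts, allowing abrupt changes multiplies the cost of drift by $(2k)^{2/3}\approx1.79$. As the number of experts grows, this factor tends to one.

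**Computation.** The prior for (2) is Gaussian, so $\nu_t$ is given by a Kalman filter and (1) has a closed form. In Algorithm 2, $S_t$ has $O(t)$ quadratic pieces, so each value of (1) needs $O(t)$ one-dimensional Gaussian integrals. Neither method uses sampling.

## 4 Conclusion

The fixed-mixture guarantee extends to drifting mixtures with its optimal logarithmic term intact, and with a sharp drift term in the first three cases above. For path length and a fixed $N\ge3$ we only bracket the constant, and the bracket is wide for small $N$. We do not claim an efficient implementation of (3), and we report no experiments.

## AI use statement

This paper was written by an AI model. The proofs have not been machine-checked.

# Appendix

## A Proofs of Theorems 1 and 2

We first place the arguments in context. We then deduce Theorem 1 from five lemmas, prove the lemmas, and finish with Theorem 2.

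### A.1 Literature Review and Motivation

Path-length regret goes back to Herbster & Warmuth (2001) and Zinkevich (2003). For exp-concave losses, Baby & Wang (2021) obtained the rate $T^{1/3}P^{2/3}$ up to logarithms. Zhang et al. (2025) proved $O(d\ln T\,(1+T^{1/3}P^{2/3}))$ using mixability, and Li et al. (2026) found the optimal dimension dependence up to logarithms. Moroshko et al. (2015) analysed Kalman-type learners under squared drift.

Several of our tools are borrowed:

- Rule (1) and Algorithm 1 are Vovk's aggregating algorithm. It was adapted to the CRPS by V'yugin & Trunov (2019) and to mixtures by Anonymous (2027).
- Replacing the comparator by an unbiased random path appears in Zhang et al. (2025) and Wang et al. (2026).
- The dyadic decomposition is a chaining argument in the spirit of Gaillard & Gerchinovitz (2015).
- The Gaussian calculations for $P_2$ parallel Pinsker's (1980) treatment of ellipsoids.
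- The recursion for $S_t$ is the fused-lasso dynamic programme of Johnson (2013).
- The lower bounds use Shtarkov's (1987) integral, whose Gaussian form is studied by Mourtada (2023), and the van Trees argument of Gaillard et al. (2019).

The main new ingredient is the potential $\int e^{-S}\cosh(\alpha S')$. When $\alpha\lambda=k$, the step that lets the comparator move cannot increase this potential. When $\alpha\lambda<k$, a slight modification of it gives the matching lower bound. A second new observation is that learning the comparator's speed profile has lower-order cost when $N$ is large.

### A.2 Auxiliary results, and proof of Theorem 1

**Lemma 4 (Mixability).** *Let $\nu$ be a probability measure over a jointly measurable family of functions in $L^2[a,b]$. For every $y\in[a,b]$,*
$$\exp\big(-\tfrac2{b-a}\mathrm{CRPS}(\mathrm{Agg}(\nu),y)\big)\ge\int\exp\big(-\tfrac2{b-a}\mathrm{CRPS}(F,y)\big)\,d\nu(F).$$

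For a prior $\pi$ and a path $\theta\in H^T$, define
$$\mathrm{cost}_\pi(\theta)=\inf_Q\Big\{\mathrm{KL}(Q\|\pi)+\frac N2\sum_t\|\mathrm{Cov}_Q(\vartheta_t)\|_{\rm op}\Big\},$$
where $Q$ ranges over square-integrable laws on $H^T$ with mean $\theta$.

**Lemma 5 (Costs).**

1. *Algorithm 1 satisfies $\sum_t\hat\ell_t-\sum_t\ell_t(\theta_t)\le\mathrm{cost}_\pi(\theta)$.*
2. *Under convolution, $\mathrm{cost}_{\pi*\pi'}(\theta+\theta')\le\mathrm{cost}_\pi(\theta)+\mathrm{cost}_{\pi'}(\theta')$.*
3. *If $\pi\ge w\pi'$ with $w>0$, then $\mathrm{cost}_\pi\le\mathrm{cost}_{\pi'}+\ln(1/w)$.*

**Lemma 6 (Gaussian walks).** *Let $\pi$ be the law of a walk started at $0$ with independent increments $\mathcal N(0,v_tI_H)$, where $v_t\ge0$. With the conventions $\theta_0=0$ and $0/0=0$, every $\gamma>0$ satisfies*
$$\mathrm{cost}_\pi(\theta)\le\sum_{t\ge1}\frac{\|\theta_t-\theta_{t-1}\|^2}{2v_t}+\frac d2\ln(1+\gamma v_1)+\frac{d\gamma}4\sum_{t\ge2}v_t+\frac{NT}{4\gamma}.$$

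**Lemma 7 (One interval).** *Let $I\subseteq[T]$ contain at most $l$ rounds, and let $\tau>0$. There is a prior such that, for every $\beta\in H$, the path $\beta\mathbf 1_I$ costs at most*
$$(1+\sqrt{2\tau})\sqrt{Nl}\,\|\beta\|+\frac1{e^\tau-1}.$$

For an even continuous function $h>0$, put $W_h(S)=\int_{\mathbb R}e^{-S(u)}h(S'(u))\,du$.

**Lemma 8 (Clipping).** *Let $S:\mathbb R\to\mathbb R$ be convex and tend to $\infty$ at $\pm\infty$. If $h(m)\ge h(\lambda)|m|/\lambda$ for all $|m|\ge\lambda$, then $W_h(\mathcal CS)\le W_h(S)$. If the hypothesis holds with equality, so does the conclusion.*

**Proof of Theorem 1.** We bound the regret in normalised units. Multiplying by $(b-a)/2$ converts it to CRPS.

*Proof of (4).* Take $h(m)=\cosh(\alpha m)$ and write $W=W_h$. Since $\cosh k=k\sinh k$, the tangent to $\cosh$ at $k$ passes through the origin. Convexity then gives
$$h(m)\ge\frac{\cosh k}\lambda|m|\qquad\text{for all }m,\tag{7}$$
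so Lemma 8 applies. Each $S_t$ is convex, $\lambda$-Lipschitz and at least $S_0$. Hence $\nu_t$ has finite positive mass $W(S_{t-1})$.

The function $\ell_t(u)$ is quadratic, with $\ell_t''=\frac1{b-a}\int_a^b(F_{1,t}-F_{2,t})^2\le1$. Therefore
$$\ell_t(u\pm\alpha)\le\ell_t(u)\pm\alpha\ell_t'(u)+\alpha^2/2 .$$
Applying Lemma 4, this inequality and Lemma 8 in turn,
$$e^{-\hat\ell_t}W(S_{t-1})\ge\int e^{-\ell_t}d\nu_t\ge e^{-\alpha^2/2}W(S_{t-1}+\ell_t)\ge e^{-\alpha^2/2}W(S_t).$$
Direct integration gives $W(S_0)=2+2\cosh(k)/\lambda$. By (7),
$$W(S_T)\ge\frac{\cosh k}\lambda\int e^{-S_T}|S_T'|=\frac{2\cosh k}\lambda e^{-\min S_T}.$$

Consider a comparator $(u_t)$ in $[-1,1]$ with $P_1\le P$. It has $\sum_{t\ge2}|u_t-u_{t-1}|\le\sqrt2P$. Unrolling the recursion for $S_t$ gives $\min S_T\le\sum_t\ell_t(u_t)+\sqrt2\lambda P$. Telescoping now yields
$$\sum_t\hat\ell_t-\sum_t\ell_t(u_t)\le\sqrt2\lambda P+\frac{k^2T}{2\lambda^2}+\ln\Big(1+\frac\lambda{\cosh k}\Big).$$
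Choose $\lambda=\min\{(k^2T/(\sqrt2P))^{1/3},\,k\sqrt T\}$. Since $k<\cosh k$, the right side is at most
$$\tfrac32(2k^2TP^2)^{1/3}+\tfrac12+\tfrac12\ln T+\ln2,$$
which proves (4).

*Proof of (2).* Set
$$G=\Big(\frac{dNTP^2}{32}\Big)^{1/3},\qquad V=\frac{P^2}{2G},\qquad\gamma=\frac{NT}{4\max\{G,d/2\}},\qquad v_1=\frac1d,$$
with $V=0$ when $P=0$. Then $3G=2\kappa_0D$. Suppose a path $\theta$ and variances $(v_t)$ satisfy
$$\|\theta_1\|\le1,\qquad\sum_{t\ge2}v_t\le V,\qquad\sum_{t\ge2}\frac{\|\theta_t-\theta_{t-1}\|^2}{2v_t}\le G.\tag{8}$$
We have $d\gamma V/4\le G$ and $NT/(4\gamma)\le G+d/2$. Also $\gamma v_1\le T/d$, because $N\le2d$. Lemma 6 therefore bounds the cost by
$$d+\frac d2\ln\Big(1+\frac Td\Big)+2\kappa_0D.\tag{9}$$
With $v_t=V/T$ for $t\ge2$, every comparator with $P_2\le P$ satisfies (8). Lemma 5 now gives (2).

*Proof of (3).* Put $E=(NTP^2)^{1/3}=d^{-1/3}D$. It suffices to exceed (9) by at most $16E$. The case $P=0$ is already proved, and the case $E>T$ follows from $\hat\ell_t\le2$. Otherwise, let $L=2^J$ be the largest power of two not exceeding $T/E$.

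For $0\le j\le J$, cut $[T]$ into consecutive level-$j$ intervals of length $2^{-j}L$, the last possibly shorter. Let $t_j$ be the first round of the level-$j$ interval containing $t$. Apart from the first, there are at most $2^jT/L$ intervals at level $j$. Let $m\le T/L$ be their number at level $0$.

Fix a comparator $\theta$ with $P_1\le P$. Let $\psi$ parametrise the polygon through $\theta_1,\dots,\theta_T$ by arc length, and let $s_t$ be the arc length at round $t$. Define
$$\delta=P/m,\qquad\phi_t=\psi\big(\delta\lfloor s_{t_0}/\delta\rfloor\big),$$
or $\phi_t=\theta_1$ if $m=0$. Since $t_J=t$,
$$\theta_t=\phi_t+(\theta_{t_0}-\phi_t)+\sum_{j=1}^J(\theta_{t_j}-\theta_{t_{j-1}}).\tag{10}$$
We give each term its own prior, chosen independently of $\theta$, and convolve these priors.

The path $\phi$ starts at $\theta_1$ and moves only at the $m$ boundaries of level $0$. Its $i$th move has length at most $n_i\delta$, for nonnegative integers $n_i$ with $\sum_in_i\le m$. Give the $i$th boundary variance $n_iV/m$, and give all other rounds $t\ge2$ variance zero. Then $\phi$ satisfies (8), since
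$$\sum_i\frac{(n_i\delta)^2}{2n_iV/m}\le\frac{P^2}{2V}=G.$$
There are $\binom{2m}m\le4^m$ possible vectors $(n_i)$. Under the uniform mixture of the corresponding walks, $\phi$ costs at most (9) plus $(T/L)\ln4$.

Each remaining term of (10) belongs to one level $j\in\{0,\dots,J\}$. It is constant on the intervals of that level and vanishes on the first. The norms of its values on these intervals sum to at most $P$. For $j=0$, this is because each norm is at most $\delta$. For $j\ge1$, the nonzero values are increments of $\theta$ over disjoint stretches of time.

Apply Lemma 7 with $l=2^{-j}L$ and $\tau=j+1$ to every level-$j$ interval except the first. The total excess over (9) is at most
$$P\sqrt{NL}\sum_{j\ge0}2^{-j/2}\big(1+\sqrt{2(j+1)}\big)+\frac TL\Big(\ln4+\sum_{j\ge0}\frac{2^j}{e^{j+1}-1}\Big).$$
By Cauchy–Schwarz, the first sum is at most $(2+\sqrt2)+\sqrt2(2+\sqrt2)^{3/2}<12.4$. The last bracket is at most $\ln4+\frac e{(e-1)(e-2)}<3.6$.

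With $x=T/(LE)\in[1,2)$, the excess is thus at most $(12.4x^{-1/2}+3.6x)E$. This expression is convex in $x$ and is at most $16E$ at both $x=1$ and $x=2$. This proves (3). ∎

**Proof of Corollary 3.** By Lemma 4, we can aggregate countably many learners at an extra normalised loss of $\ln(1/w)$ relative to a learner of prior weight $w$. Give weight $1/2$ to the learner for (2) with $P=0$, which does not depend on $T$. This proves the claim about fixed mixtures.

For $i,j\ge1$, give weight $1/(6i(i+1)j(j+1))$ to each learner of Theorem 1 tuned to the horizon $T_i=\lceil e^{\sqrt i}\rceil$ and the value $D=j$. After round $T_i$ it may predict arbitrarily.

Given $(T,P)$, take the least $i$ with $T_i\ge T$ and the least positive integer $j\ge(T_i/T)D$. Extend the sequence to length $T_i$ by rounds in which every expert is perfect, and freeze the comparator there. This cannot reduce the regret, and the extended comparator meets the budget of learner $(i,j)$.

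Finally, $T_i/T\to1$ and $j\le(1+o(1))D+1$. The aggregation penalty is $O(\ln\ln T+\ln(2+D))$, which is $o(\ln T+D)$ uniformly in $D$. ∎

### A.3 Proofs of auxiliary results, and minimax optimality

**Proof of Lemma 4.** Fix $z$ and write $f=2F(z)-1$. For $\omega=\pm1$, let $Z_\omega=\int e^{-(f-\omega)^2/2}d\nu$. On this scale, the truncated rule (1) is the number $g$ obtained by truncating $\frac12\ln(Z_1/Z_{-1})$ to $[-1,1]$. We claim that
$$Z_\omega e^{(g-\omega)^2/2}\le1\qquad(\omega=\pm1).\tag{11}$$

If no truncation occurs, the left side is the same for both signs. Average it over a random sign $\omega$ with mean $g$. By Hoeffding's lemma, the average is
$$\int e^{-(f-g)^2/2}\,\mathbb Ee^{(f-g)(\omega-g)}\,d\nu\le1 .$$
If truncation occurs at $g=1$, then $Z_1\le1$ and $Z_{-1}\le e^{-2}Z_1$, which gives (11). The case $g=-1$ is symmetric.

Now put $\omega(z)=2\cdot\mathbf 1\{z\ge y\}-1$. Jensen's inequality in $z$, followed by (11), gives
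$$\int\exp\Big(\frac1{b-a}\int_a^b\frac{(g-\omega)^2-(f-\omega)^2}2\,dz\Big)d\nu\le1.$$
This is the required inequality for $(1+g)/2$. The CDFs form a closed convex subset of $L^2[a,b]$ containing every $\mathbf 1\{\cdot\ge y\}$, so the projection does not increase the loss. ∎

**Proof of Lemma 5.** Telescoping Lemma 4 and then applying Jensen's inequality,
$$\sum_t\hat\ell_t\le-\ln\int e^{-\sum_t\ell_t(\vartheta_t)}d\pi\le\mathrm{KL}(Q\|\pi)+\sum_t\mathbb E_Q\ell_t(\vartheta_t).$$
Let $\xi(z)=(2F_{n,t}(z)-1)_n\in[-1,1]^N$. The Hessian $A_t$ of the quadratic $\ell_t$ is the compression of $\frac1{b-a}\int_a^b\xi\xi^\top dz$ to $H$. Hence $A_t\succeq0$ and $\operatorname{tr}A_t\le N$. Part 1 follows from
$$\mathbb E_Q\ell_t(\vartheta_t)=\ell_t(\theta_t)+\tfrac12\operatorname{tr}\big(A_t\mathrm{Cov}_Q(\vartheta_t)\big).$$
For part 2, use $Q*Q'$. Means and covariances add, and relative entropy is subadditive by data processing. Part 3 follows from $d\pi'/d\pi\le1/w$. ∎

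**Proof of Lemma 6.** We may assume the right side is finite. Let $c=N/d$ and $M_{ts}=\sqrt{v_s}\,\mathbf 1\{s\le t\}$. Under $\pi$ we have $\vartheta=M\zeta$, with $\zeta$ standard Gaussian in $H^T$.

Define $Q$ by giving $\zeta$ mean $\zeta^*_t=(\theta_t-\theta_{t-1})/\sqrt{v_t}$ and covariance $\Sigma\otimes I_H$, where $\Sigma=(I+cM^\top M)^{-1}$. The cost is at most
$$\frac{\|\zeta^*\|^2}2+\frac d2(\operatorname{tr}\Sigma-T-\ln\det\Sigma)+\frac N2\operatorname{tr}(M\Sigma M^\top)=\frac{\|\zeta^*\|^2}2+\frac d2\ln\det(I+cMM^\top).$$

The matrix $I+cMM^\top$ is the covariance of the observations $\sqrt cX_t+\varepsilon_t$, where $X$ is a scalar Gaussian walk with increment variances $v_t$ and $\varepsilon$ is independent standard Gaussian noise. Let $\Delta_t$ be its $t$th leading principal minor. Let $\sigma_t$ be the variance of $X_t$ given the earlier observations. Gaussian conditioning gives
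$$\Delta_t=\Delta_{t-1}(1+c\sigma_t),\qquad\sigma_{t+1}=v_{t+1}+\frac{\sigma_t}{1+c\sigma_t}.$$
In terms of $\Gamma_t=\Delta_{t-1}\sigma_t$, this becomes
$$\Delta_t=\Delta_{t-1}+c\Gamma_t,\qquad\Gamma_{t+1}=\Gamma_t+v_{t+1}\Delta_t.$$

Thus the vector $(\Delta,\gamma\Gamma)$ starts at $(1,\gamma v_1)$ and undergoes shears with parameters $c/\gamma$ and $\gamma v_{t+1}$ in turn. A shear with parameter $s\ge0$ has operator norm $s/2+\sqrt{1+s^2/4}\le e^{s/2}$. Therefore
$$\ln\Delta_T\le\ln(1+\gamma v_1)+\frac\gamma2\sum_{t\ge2}v_t+\frac{cT}{2\gamma}.\qquad∎$$

**Proof of Lemma 7.** Put $\rho=\sqrt{2\tau}$. The prior draws an integer $n\ge0$ with probability $(1-e^{-\tau})e^{-\tau n}$. It then draws the value on $I$ from $\mathcal N(0,\frac{n\rho}{Nl}I_H)$, and is zero outside $I$.

Let $r=\sqrt{Nl}\|\beta\|$. Under $Q$, let $n$ be the unbiased random rounding of $r/\rho$ to a neighbouring integer, so that $\operatorname{Var}n\le r/\rho$. Given $n\ge1$, shift the prior's Gaussian to have mean $n\rho\beta/r$. Then $Q$ has mean $\beta\mathbf 1_I$, and
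$$\mathrm{KL}(Q\|\pi)\le\frac{\tau r}\rho-\ln(1-e^{-\tau})+\frac r2,\qquad\|\mathrm{Cov}_Q(\vartheta_t)\|_{\rm op}\le\frac{r+r\rho}{Nl}\quad(t\in I).$$
The cost is thus at most $r(1+\rho)-\ln(1-e^{-\tau})$, and $-\ln(1-e^{-\tau})\le1/(e^\tau-1)$. ∎

**Proof of Lemma 8.** The points where $S$ has a subgradient in $[-\lambda,\lambda]$ form a nonempty closed interval. On it, $\mathcal CS=S$. If its right endpoint $u_+$ is finite, then beyond $u_+$ we have $S'\ge\lambda$, and $\mathcal CS$ is affine with slope $\lambda$. Hence
$$\int_{u_+}^\infty e^{-S}h(S')\ge\frac{h(\lambda)}\lambda\int_{u_+}^\infty e^{-S}S'=\frac{h(\lambda)}\lambda e^{-S(u_+)}=\int_{u_+}^\infty e^{-\mathcal CS}h\big((\mathcal CS)'\big).$$
The left tail is symmetric. The only inequality used is the hypothesis on $h$. ∎

**Minimax optimality.** We reduce Theorem 2 to a Gaussian problem. Call $u:[0,1]\to H$ a *profile* if it is piecewise $C^1$, with jumps allowed, and $u(0)=u(1)=0$. Let $r_1(u)$ be its total variation. Let $r_2(u)=\|u'\|_{L^2}$ if $u$ is continuous, and $r_2(u)=\infty$ otherwise.

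For a standard Brownian motion $B$ in $H$ and a finite nonempty set $U$ of profiles, put
$$X(u)=\int_0^1\langle u,dB\rangle-\frac12\int_0^1\|u\|^2,\qquad w(U)=\ln\mathbb E\max_{u\in U}e^{X(u)}.$$
Let $K_q\in[0,\infty]$ be the least $K$ such that $w(U)\le\frac32(Kr)^{2/3}$ whenever $0<r<\infty$ and $r_q\le r$ on $U$.

**Proposition 9 (Transfer).** *In the setting of Theorem 2, let $c=N'/d$ and $0<K<K_q$. Then*
$$\frac2{b-a}\mathsf R_q(T,P)\ge(1-o(1))\Big[\frac d2\ln T+\frac32(K^2cTP^2)^{1/3}\Big].$$

**Proof.** We use forecasts supported on $\{a,b\}$ and outcomes in $\{a,b\}$. On $[a,b)$, the experts are then described by a constant vector $\xi=(2F_n-1)_n$, which may be any point of $[-1,1]^N$. The outcome is described by a sign $\omega$.

A mixture $p$ has normalised loss $\frac12(\langle p,\xi\rangle-\omega)^2$. By Jensen's inequality, the learner's loss is at least $\frac12(f-\omega)^2$, where $f$ is the average of $2\hat F-1$ over $[a,b]$.

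Let $x_1,x_2,\dots$ be independent uniformly random permutations of a vector with $N'/2$ entries $+1$, $N'/2$ entries $-1$, and one zero if $N$ is odd. Then $x_t\in H$, $\|x_t\|^2=cd$ and $\mathbb Ex_tx_t^\top=cI_H$. Fix a learner and $\epsilon\in(0,1/2)$.

*Static phase.* Draw $\theta$ from a smooth rotation-invariant density on $H$, supported on $\|\theta\|\le\epsilon/N$ and with finite Fisher information $\mathcal JI_H$. For $\lceil\epsilon T\rceil$ rounds, present $\xi_t=x_t$ and draw $\omega_t$ with mean $\langle\theta,x_t\rangle\in[-\epsilon,\epsilon]$. The expected regret against $\theta$ is at least $\frac12\sum_t\mathbb E(f_t-\langle\theta,x_t\rangle)^2$.

Condition on $x_t=x$. Let $\Psi$ be the derivative with respect to $\theta$, in direction $x$, of the log joint density of $\theta$ and the earlier rounds. Integration by parts and additivity of Fisher information give
$$\mathbb E\big[(f_t-\langle\theta,x\rangle)\Psi\big]=\|x\|^2,\qquad\mathbb E\Psi^2\le\|x\|^2\Big(\mathcal J+\frac{c(t-1)}{1-\epsilon^2}\Big).$$
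By Cauchy–Schwarz,
$$\mathbb E(f_t-\langle\theta,x_t\rangle)^2\ge\frac{cd}{\mathcal J+c(t-1)/(1-\epsilon^2)}.$$
Summing over $t$, some realisation has regret at least $(1-\epsilon^2)\frac d2\ln T-O(1)$. Fix such a realisation and call its parameter $\theta^*$.

*Drifting phase.* Skip this phase if $P=0$. Otherwise, choose $U$ and $r$ with $r_q\le r$ on $U$ and $w(U)>\frac32(Kr)^{2/3}$. Cut the remaining rounds into blocks of length
$$L=\Big\lceil\Big(\frac{(1+\epsilon)Tr}{\sqrt c\,P}\Big)^{2/3}\Big\rceil,$$
which tends to infinity. In round $i$ of a block, present
$$\xi_i=\frac{x_i-\langle\theta^*,x_i\rangle\mathbf 1}{1+\epsilon}\in[-1,1]^N,$$
using a fresh $x_i$, and draw $\omega_i$ uniformly and independently. For $u\in U$, consider the comparator
$$p_i=\frac{\mathbf 1}N+\theta^*+\frac{(1+\epsilon)\,u(i/L)}{\sqrt{cL}}.$$
It lies in $\Theta$ for large $T$, returns to $\mathbf 1/N+\theta^*$ at the end of the block, and predicts $m_i=\langle u(i/L),x_i\rangle/\sqrt{cL}$.

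The increments of $u(i/L)$ have total length at most $r$ if $q=1$, and total squared length at most $r^2/L$ if $q=2$. There are at most $T/L$ blocks. Hence any choice of one profile per block has
$$P_q\le\frac{(1+\epsilon)Tr}{\sqrt c\,L^{3/2}}\le P.$$

Within a block, the regret against $u$ is at least $Y(u)-\hat Y$, where
$$Y(u)=\sum_i\big(\omega_im_i-m_i^2/2\big),\qquad\hat Y=\sum_i\big(\omega_if_i-f_i^2/2\big).$$
Since $\cosh f\le e^{f^2/2}$, we have $\mathbb Ee^{\hat Y}\le1$. So, whatever the earlier history, some realisation of the block satisfies
$$\max_uY(u)-\hat Y\ge\ln\mathbb E\max_ue^{Y(u)}.$$
By the Lindeberg central limit theorem and the weak law of large numbers, $(Y(u))_{u\in U}$ converges in law to $(X(u))_{u\in U}$. By Fatou's lemma, the right side exceeds $\frac32(Kr)^{2/3}$ for large $L$.

Choose such a realisation in each block in turn. The number of complete blocks is at least
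$$(1-\epsilon-o(1))(1+\epsilon)^{-2/3}(cTP^2/r^2)^{1/3}-1.$$
In any unused rounds, make all experts perfect and freeze the comparator. Add the regrets of the two phases, absorb the $O(1)$ terms into $o(\ln T)$, and let $\epsilon\downarrow0$. ∎

**Proposition 10 (Gaussian constants).** *For every $d$, $K_2\ge d/2$. For $d=1$, $K_1\ge k$.*

**Proof.** In each case we may assume $K_q<\infty$. For $\Lambda>0$, let
$$Z_q(\Lambda)=\sup_{U\text{ finite}}\mathbb E\max_{u\in U}e^{X(u)-\Lambda r_q(u)}.$$
By monotone convergence, $Z_q(\Lambda)$ also bounds the corresponding expectation with a supremum over any finite-dimensional space of profiles on which $r_q$ is finite.

For $s\in(0,1)$, the AM–GM inequality gives $\frac32(K_qi/\Lambda)^{2/3}\le si+K_q^2/(2s^2\Lambda^2)$. Splitting $U$ into the shells $i-1\le\Lambda r_q<i$, we obtain
$$Z_q(\Lambda)\le e^{K_q^2/(2s^2\Lambda^2)}\sum_{i\ge1}e^{1-(1-s)i}.$$
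Since $s$ can be taken arbitrarily close to $1$,
$$\limsup_{\Lambda\downarrow0}\,2\Lambda^2\ln Z_q(\Lambda)\le K_q^2.\tag{12}$$

*The bound on $K_2$.* Use the profiles $u(s)=\sum_{i\le n}\beta_i\sqrt2\sin(i\pi s)$ with $\beta_i\in H$. For any $x>0$, we have $\Lambda r_2\le r_2^2/(2x^2)+\Lambda^2x^2/2$. After this substitution, the supremum separates over the scalar coefficients. For a standard Gaussian $g$, each factor is
$$\mathbb E\sup_{\beta\in\mathbb R}\exp\Big(\beta g-\frac{\beta^2}2-\frac{\pi^2i^2\beta^2}{2x^2}\Big)=\Big(1+\frac{x^2}{\pi^2i^2}\Big)^{1/2}.$$
Letting $n\to\infty$ in Euler's product gives
$$Z_2(\Lambda)\ge e^{-\Lambda^2x^2/2}\Big(\frac{\sinh x}x\Big)^{d/2}.$$
At $x=d/(2\Lambda^2)$, the logarithm of the right side is $(1-o(1))d^2/(8\Lambda^2)$. By (12), $K_2\ge d/2$.

*The bound on $K_1$ for $d=1$.* Fix $k'\in(0,k)$ and $\lambda>0$. Put $\alpha=k'/\lambda$ and $\eta=k/k'-1$, and define
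$$h(m)=\begin{cases}\cosh(\alpha m),&|m|\le\lambda,\\ \cosh(k')\,|m|/\lambda,&|m|>\lambda.\end{cases}$$
Since $\cosh(x)/x$ decreases on $(0,k]$, we have $h(m)\ge\cosh(\alpha m)$ for $|m|\le(1+\eta)\lambda$. So, for $|m|\le\lambda$ and a standard Gaussian $g$, symmetry gives
$$\mathbb Eh(m-g)\ge\rho\,h(m),\qquad\text{where }\rho=\mathbb E\big[\cosh(\alpha g);\,|g|\le\eta\lambda\big].\tag{13}$$
As $\lambda\to\infty$, $\rho=1+k'^2/(2\lambda^2)+o(\lambda^{-2})$. Fix $\lambda$ large enough that $\rho>1$.

For independent standard Gaussians $g_j$, set
$$S_0(u)=\lambda|u|,\qquad S_j=\mathcal C\big(S_{j-1}+u^2/2-g_ju\big).$$
The equality case of Lemma 8 gives
$$W_h(S_j)=\int e^{-S_{j-1}(u)}\,e^{g_ju-u^2/2}\,h\big(S'_{j-1}(u)-(g_j-u)\big)\,du.$$
Under the tilt $e^{g_ju-u^2/2}$, the variable $g_j-u$ is standard Gaussian. Since $|S'_{j-1}|\le\lambda$, (13) gives $\mathbb EW_h(S_j)\ge\rho\,\mathbb EW_h(S_{j-1})$.

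Write $z_n(u)=\mathbb Ee^{-S_n(u)}$. Using $h(S_n')\le\cosh k'$ and $W_h(S_0)=2\cosh(k')/\lambda$, we get
$$\int z_n\ge\frac2\lambda\rho^n.\tag{14}$$

It remains to compare this integral with $Z_1$. Unrolling the recursion,
$$z_n(u)=(2\pi)^{-n/2}\int_{\mathbb R^n}\exp\Big(-\min_{v\in\mathbb R^n}\big\{\tfrac12\|g-v\|^2+\lambda\tau(v,u)\big\}\Big)dg,$$
where $\tau(v,u)$ is the variation of the sequence $(0,v_1,\dots,v_n,u)$. The integrand is log-concave in $(g,u)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), and $z_n$ is even, so $z_n(u)\le z_n(0)$.

Consider the step profiles with values $\sqrt n\,v_j$ on $n$ equal subintervals. They have $r_1=\sqrt n\,\tau(v,0)$ and $X=\sum_j(g_jv_j-v_j^2/2)$, where the $g_j$ are the normalised increments of $B$. Hence
$$z_n(0)\le Z_1(\lambda/\sqrt n).$$
We also have $\tau(v,u)\ge|u|$ and $\tau(v,u)\ge\tau(v,0)/2$. Averaging these two inequalities and using (12),
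$$z_n(u)\le e^{-\lambda|u|/2}Z_1\big(\lambda/(4\sqrt n)\big)\le e^{-\lambda|u|/2+Cn}$$
for large $n$, with $C>0$ independent of $n$ and $u$. Splitting the integral in (14) at $|u|=2Cn/\lambda$ gives
$$\rho^n\le2Cn\,Z_1(\lambda/\sqrt n)+2.$$
Letting $n\to\infty$ and applying (12) yields $2\lambda^2\ln\rho\le K_1^2$. Letting $\lambda\to\infty$ gives $K_1\ge k'$, and $k'<k$ was arbitrary. ∎

**Proof of Theorem 2.** Since $P_1\le P_2$, we have $\mathsf R_1\ge\mathsf R_2$. By Proposition 10, we may apply Proposition 9 with $q=2$ and $K\uparrow d/2$. Then $K^2c\to dN'/4$, which gives (5). For $N=2$, apply it with $q=1$ and $K\uparrow k$. Then $K^2c\to2k^2$, which gives (6). ∎
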